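\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Ariadne: Strongly Truthful Payments for Truth Discovery\\ from Gaussian Readings without a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment mechanisms for truth discovery reward crowd workers whose real-valued readings agree with those of their peers. This buys effort if workers cannot alter what they report. We ask whether honest real values can also be bought, by a platform that has neither ground truth nor a prior. In our model the noise is independent and Gaussian with privately known precision, workers can tell tasks apart only by their readings, and a worker may submit any function of all her readings.

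We first show that a payment based on readings alone, if truthful for all priors, can reward only the \emph{ranking} of a worker's readings. We then propose a mechanism, named Ariadne, in which workers also declare their precision. It adds the precision-weighted reports of a small team and pays for rank agreement between the sum and the report of an outside worker. For every vector of truths, honest reporting maximizes every worker's expected payment over all strategy profiles. With at least three workers and three tasks, or four workers and two tasks, and truths that are not all equal, every maximizer reveals the precision-weighted readings up to a shift for each worker and one common scale factor. Ambiguities of both kinds are unavoidable. These sizes are exact: no bounded mechanism has the same guarantee with two workers, or with three workers and two tasks.

Finally, let effort be chosen before sensing. If the bonuses exceed explicit thresholds, which depend on the costs, precisions and prior, then honest reporting at maximum effort is an equilibrium and is best for every worker. At this equilibrium the platform obtains the estimate it would compute if it knew all the variances.
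\end{abstract}

\section{Introduction}

A mobile crowd sensing (MCS) platform collects measurements of the same quantities from many workers and combines them. Since the workers differ in accuracy, the platform uses a \emph{truth discovery} algorithm, which gives more weight to the workers who appear reliable~\cite{CRH}. The result is only as good as the data, and good data cost effort.

Jin, Su and Nahrstedt~\cite{Theseus} address this with a payment mechanism, Theseus, which charges each worker for the squared distance between her readings and those of a random peer. They show that maximum effort is an equilibrium. Their model leaves the distribution of the truths unspecified, and it assumes that workers submit the readings they took. That assumption is essential. A worker who can edit her readings gains by moving them toward what she expects her peer to say, and we show in Lemma~\ref{lem:collapse} that this unravels to constant reports.

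The question behind their work is therefore still open. \emph{Can a platform with no ground truth and no prior pay for real-valued readings so that honest reporting is the best outcome for the workers, even when they agree on their strategies in advance?} Peer prediction has exact answers for finite signal alphabets~\cite{DG,Kong} and for rankings~\cite{Ordinal}. For continuous signals it has an approximate answer, which learns a scoring function from many tasks~\cite{SY}. Truth discovery needs numerical values and the right weights for them, and a worker may perform only a few tasks.

In this paper we answer the question for the Gaussian model of~\cite{Theseus}. The answer depends on what the workers are asked to send. Their readings cannot be elicited beyond their order. Their readings \emph{multiplied by their precisions} can be, and the sum of these products is the statistic that truth discovery tries to recover.

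Our mechanism, Ariadne, adds a worker's weighted report to those of one or two teammates. It then checks whether the sum orders the tasks in the same way as another worker, the \emph{judge}. Only signs are compared, so no prior is needed. Magnitudes still matter, because they decide who prevails when teammates disagree, and the team does best when each member states the true strength of her evidence.

We make the following contributions. All concern Gaussian noise, tasks shown to each worker in a private random order, and workers who do not exchange readings.
\begin{itemize}
\item \textbf{Readings alone give only rankings} (Theorem~\ref{thm:ordinal}). Suppose that a payment of at most polynomial growth ignores the worker's declared precision and is truthful for all i.i.d.\ priors and an interval of precisions. Then, up to null sets, its expectation depends on her report only through its ranking. This holds for any numbers of workers and tasks.
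\item \textbf{Weighted readings can be elicited exactly} (Theorems~\ref{thm:max} and~\ref{thm:rigid}). Under Ariadne, for every vector of truths, no strategy profile pays any worker more than honesty. With $S\ge3$ workers, $M\ge2$ tasks, $S+M\ge6$ and truths that are not all equal, a profile that pays as much must reveal the weighted readings up to shifts and a common factor.
\item \textbf{The sizes are exact} (Theorem~\ref{thm:iff}). For $S,M\ge2$, a bounded mechanism with this guarantee exists if and only if $S\ge3$ and $S+M\ge6$.
\item \textbf{Effort} (Theorem~\ref{thm:effort}). With sufficiently large bonuses, honest reporting at maximum effort maximizes every worker's utility. Workers may choose a different effort for each task before sensing, a case left open in~\cite{Theseus}.
\end{itemize}

We do not claim that Ariadne minimizes the budget. It also has lower-paying equilibria, which one noisy trusted sensor removes (Corollary~\ref{cor:trusted}).

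\section{Related Work}

Truth discovery algorithms~\cite{CRH} and estimators for unknown variances~\cite{CV} treat the data as given. Theseus~\cite{Theseus} and the mechanism of Cai, Daskalakis and Papadimitriou~\cite{CDP} make the variance a strategic choice, but not the report.

Peer prediction~\cite{MRZ} makes the report strategic. Strong truthfulness without a known prior goes back to Dasgupta and Ghosh~\cite{DG}; see also~\cite{Shnayder}. Kong~\cite{Kong} obtains exact guarantees from finitely many tasks for finite alphabets, and Frongillo~\cite{Frongillo} studies her mechanism when a report may depend on the signals for all tasks. Zheng, Yu and Chen~\cite{ZYC} study the limits of multi-task elicitation. For continuous signals, Schoenebeck and Yu~\cite{SY} obtain $\epsilon$-strong truthfulness under much weaker distributional assumptions than ours. Their number of tasks depends on $\epsilon$, and their workers must treat each task separately. Song et al.~\cite{Song} elicit Gaussian reports with a proper scoring rule under a flat or a common Gaussian prior.

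The closest work is that of Chen, Feng, Schoenebeck and Yu~\cite{Ordinal}. They prove that Kendall's tau is strongly truthful for \emph{rankings} in a class of models that includes Gaussian noise. We take from them the Kendall score, the restriction to equivariant strategies, and the device of swapping two tasks. Their mechanism is indifferent to every increasing distortion of the readings. Theorem~\ref{thm:ordinal} shows that this is forced if only readings are used, and Ariadne gets past it by scoring a sum of reports.

We also use two ideas from the theory of voting. An optimal committee adds log-likelihood ratios~\cite{NP}, and an optimal profile of a common-interest game is an equilibrium~\cite{McLennan}. There the members care about the true state, whereas our team is scored against another strategic worker. Conditioning on unordered values to remove an unknown distribution is classical~\cite{Kalbfleisch}. To our knowledge, Ariadne is the first mechanism that is exactly strongly truthful for cardinal real-valued data, without a prior and against strategies that use all tasks jointly.

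\section{Preliminaries}

This section describes the system, the aggregation rule, the game and our objectives.

\subsection{System Overview}

There are $S\ge2$ workers and $M\ge2$ tasks, with an unknown vector of truths $\theta\in\R^M$. Worker $s$ obtains readings $x^s\in\R^M$, where
\[
x_m^s\sim N(\theta_m,1/\tau_s)
\]
independently over workers and tasks. Her \emph{precision} $\tau_s$, written $\delta_s^{-2}$ in~\cite{Theseus}, is known to her. The platform knows only that it lies in an interval $I_s\subseteq(0,\infty)$ with nonempty interior. Precisions are fixed until Section~\ref{sec:param}. The workflow has three steps.
\begin{itemize}
\item The platform announces the payment mechanism and shows the tasks to each worker in an independent, uniformly random order.
\item Each worker sees all her readings and sends a message $(\hat x^s,\hat\tau_s)\in\R^M\times(0,\infty)$. The \emph{honest} message is $(x^s,\tau_s)$.
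\item The platform pays the workers and aggregates the messages.
\end{itemize}
Tasks carry no labels that workers can share or hold beliefs about. Some assumption of this kind is necessary. Workers who shared labels could all submit whichever fixed array pays best.

\subsection{Truth Discovery}

Call $t^s=\tau_sx^s$ the \emph{weighted readings} of worker $s$, and put $\hat t^s=\hat\tau_s\hat x^s$. If the precisions and readings were known, the standard estimate would be
\[
x^{\mathrm{or}}=\frac{\sum_st^s}{\sum_s\tau_s}\sim N\Big(\theta,\ \frac{1}{\sum_s\tau_s}\,\mathrm{Id}\Big).
\]
Truth discovery algorithms approximate it by estimating the weights. Our platform uses the declared weights, and outputs $x^*=\sum_s\hat t^s/\sum_s\hat\tau_s$.

For a set $A$ of workers and tasks $m\ne m'$, we write
\[
\tau_A=\sum_{s\in A}\tau_s,\qquad \Delta_A^{mm'}=\sum_{s\in A}(t^s_m-t^s_{m'}),\qquad \hat\Delta_A^{mm'}=\sum_{s\in A}(\hat t^s_m-\hat t^s_{m'}),\qquad u=\theta_m-\theta_{m'}.
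\]
We drop the superscripts when the pair is clear. The all-ones vector is $\one$, and $\theta$ is \emph{constant} if $\theta\in\R\one$.

\subsection{Game Theoretic Model}\label{sec:game}

\begin{definition}[Payment Mechanism]
A payment mechanism gives each worker $s$ a measurable function $p_s$ of all the messages. For a randomized mechanism, $p_s$ is the average over the platform's randomness. We take $p_s$ to be invariant under permuting the tasks in all messages simultaneously, which the platform can ensure by numbering the tasks at random.
\end{definition}

\begin{definition}[Strategy]
A strategy is any randomized map from a worker's $M$ readings, in the order shown to her, to a message. Workers randomize independently.
\end{definition}

Written in the platform's order, a strategy is a Markov kernel that is \emph{equivariant}, meaning that it commutes with permutations of the tasks. We write $\E_\theta$ for expectation when the truth is $\theta$.

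Two consequences will be used repeatedly. First, $\E_\theta p_s$ equals the expected payment when the truth is a uniformly random permutation of $\theta$. Second, under an exchangeable prior any kernel earns the same as its symmetrization. Hence, under an exchangeable prior with finite support, a strategy is a best response exactly when its message is optimal for almost every vector of readings.

\subsection{Design Objectives}

\begin{definition}[Faithful Profile]
A strategy profile is faithful if there is a constant $\lambda\ne0$ such that $\hat t^s\in\lambda t^s+\R\one$ almost surely for every worker $s$.
\end{definition}

A faithful profile gives $x^*=\alpha x^{\mathrm{or}}+\beta\one$, where the scalars $\alpha\ne0$ and $\beta$ may be random but are common to all tasks. The output is then the ideal one up to a choice of origin and unit.

\begin{definition}[Strong Truthfulness]\label{def:strong}
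A mechanism with bounded payments is strongly truthful if the following hold for every $\theta\in\R^M$ and all precisions $\tau_s\in I_s$.
\begin{enumerate}
\item[(i)] For each $s$, the honest profile maximizes $\E_\theta p_s$ over all strategy profiles.
\item[(ii)] If $\theta$ is not constant, every profile that attains all $S$ maxima is faithful.
\end{enumerate}
\end{definition}

By (i), honesty is a Bayesian Nash Equilibrium (BNE) whatever the workers believe about $\theta$ and about each other's precisions, and no coalition gains by changing its strategies. When effort is costly we also want \emph{individual rationality}, meaning nonnegative expected utilities at equilibrium, and \emph{budget feasibility}, meaning that the total payment never exceeds a budget $B$.

\section{Mathematical Formulation}

In this section we explain why the design problem takes the form of Definition~\ref{def:strong}. We begin with Theseus, which pays $b_s-a_sM^{-1}\sum_m(\hat x^s_m-\hat x^r_m)^2$ for a uniformly random peer $r$, with $a_s>0$. The next lemma is an instance of the observation of Waggoner and Chen~\cite{WC} that output agreement elicits common knowledge.

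\begin{lemma}\label{lem:collapse}
Fix an exchangeable prior and the precisions, and let workers misreport under Theseus. In every equilibrium whose reports have finite variance, all reports are almost surely constant.
\end{lemma}

\begin{proof}
Fix a task $m$. Let $s$ be a worker whose report $\hat x^s_m$ has the largest variance, and let $g$ be the average report of the others on this task. The unique best response is $\hat x_m^s=\E[g\mid x^s]$, so
\[
\Var(\hat x^s_m)+\E(g-\hat x_m^s)^2=\Var(g)\le\Var(\hat x^s_m).
\]
Thus $\hat x^s_m=g$ almost surely. The left side is a function of $x^s$ and the right side is a function of the other workers' readings. The readings have a positive joint density, so both sides are constant.
\end{proof}

Changing the formula does not repair this. Call an open set $\{x:x_{\sigma(1)}<\dots<x_{\sigma(M)}\}$ a \emph{chamber}.

\begin{theorem}\label{thm:ordinal}
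Fix a worker $s$, and let the others be honest with fixed precisions. Suppose that $p_s$ does not depend on $\hat\tau_s$ and grows at most polynomially in the reported readings. Suppose also that honesty is a best response for $s$ under every finitely supported i.i.d.\ prior and for every $\tau_s\in I_s$. Let $G(x,\theta)$ be her expected payment when she reports $x$ and the truth is $\theta$. Then, for every $\theta$, the function $G(\cdot,\theta)$ is almost everywhere constant on each chamber.
\end{theorem}

\begin{proof}
Fix $\theta$ with distinct entries, $\tau\in I_s$, and positive numbers $w(\theta_1),\dots,w(\theta_M)$. Take the i.i.d.\ prior that gives the value $\theta_k$ mass proportional to $w(\theta_k)e^{\tau\theta_k^2/2}$. After readings $x$, the posterior mass of $v\in\{\theta_1,\dots,\theta_M\}^M$ is proportional to $W(v)e^{\tau\langle x,v\rangle}$, where $W(v)=\prod_mw(v_m)$. For every coordinate vector $e_i$ and every $h\in\R$, honesty gives
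\[
\sum_vW(v)e^{\tau\langle x,v\rangle}\big(G(x,v)-G(x+he_i,v)\big)\ge0\quad\text{for almost every }x.
\]
Integrate against a nonnegative test function, divide by $h$, and let $h\to0$ from both sides. This gives $\sum_vW(v)e^{\tau\langle x,v\rangle}\partial_iG(x,v)=0$ as a distribution in $x$. The left side is a polynomial in the numbers $w(\theta_k)$, so its coefficient of $\prod_kw(\theta_k)$ vanishes:
\begin{equation}\label{eq:foc}
\sum_\sigma e^{\tau\langle x,\sigma\theta\rangle}\,\partial_iG(x,\sigma\theta)=0\qquad(\tau\in I_s),
\end{equation}
where $\sigma$ ranges over the permutations of the tasks.

Let $x_0$ lie in a chamber. Its $M!$ permutations are distinct. Hence there are a ball $U$ around $x_0$ and a nonempty open set $\Theta$ such that the $M!$ numbers $\langle x,\sigma\theta\rangle$ are distinct for all $x\in U$ and $\theta\in\Theta$. Apply~\eqref{eq:foc} with $M!$ equally spaced values of $\tau$. The coefficient matrix is a Vandermonde matrix with rescaled columns, and its inverse is smooth on $U$. Therefore $\partial_iG(\cdot,\theta)=0$ on $U$ for every $\theta\in\Theta$.

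For a test function $\psi$ supported in $U$, consider $\theta\mapsto\int G(x,\theta)\partial_i\psi(x)\,dx$. This is the expectation of a function of polynomial growth under the peers' Gaussian laws, so it is real analytic in $\theta$. It vanishes on $\Theta$, and hence everywhere. Thus $G(\cdot,\theta)$ has zero gradient on each chamber, and chambers are connected.
\end{proof}

Under any such payment, a worker loses nothing by replacing her readings with fresh Gaussian numbers arranged in the same order. The payment must therefore use the declared precision. Even then some indifference remains, as the next lemma shows.

Fix $\tau_s^\circ\in I_s$. In the \emph{standard strategy}, worker $s$ declares $\tau_s^\circ$ and reports the vector $\hat x$ defined by
\[
\tau_s^\circ\hat x=t^s-\bar t^s\one+\xi_s\one,
\]
where $\bar t^s$ is the mean of the entries of $t^s$ and $\xi_s$ is an independent $N(0,1)$ variable.

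\begin{lemma}\label{lem:gauge}
Fix $\theta$, a bounded payment function $p$ (of any worker), and the precisions and strategies of all workers other than $s$. If honesty maximizes $\E_\theta p$ over the strategies of $s$ when her precision is $\tau_s^\circ$, then the standard strategy maximizes it whatever her precision is.
\end{lemma}

\begin{proof}
Let the truth be a uniformly random permutation of $\theta$. The posterior mass of $\sigma\theta$ is proportional to $e^{\langle t^s,\sigma\theta\rangle}$, and adding a multiple of $\one$ to $t^s$ does not change the posterior. A worker who follows the standard strategy thus has the same posterior as a worker of precision $\tau_s^\circ$ who has read $\hat x$, and she sends that worker's honest message. This message is optimal for almost every $\hat x$, and $\hat x$ has a density.
\end{proof}

So under (i) no mechanism can strictly elicit the level $\bar t^s$, or the precision separately from $t^s$. A common factor is also unavoidable. Let $\lambda\ne0$ satisfy $\lambda^2\tau_s\in I_s$ for all $s$. The messages $(x^s/\lambda,\lambda^2\tau_s)$ have the law of honest messages for the truth $\theta/\lambda$ and the precisions $\lambda^2\tau_s$, and the inverse substitution works as well. By (i), the two honest payments are equal. This profile, which has $\hat t^s=\lambda t^s$, is therefore a maximizer.

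Definition~\ref{def:strong} allows ambiguities of just these two kinds. Our problem is to find a mechanism that satisfies it, with as few workers and tasks as possible.

\section{Proposed Payment Mechanism}

Let $S\ge3$. Let $\mathcal T_s$ be the set of pairs $(R,j)$, where $R$ is a set of one or two \emph{teammates} other than $s$ and the \emph{judge} $j$ lies outside $R\cup\{s\}$. When $S=3$, only one teammate is possible. We set $\sgn0=0$.

\begin{algorithm}[h]
\KwIn{messages $(\hat x^s,\hat\tau_s)$ and bonuses $b_s>0$}
\ForEach{worker $s$}{
draw $(R,j)$ uniformly from $\mathcal T_s$\;
$K_s\leftarrow\binom M2^{-1}\sum_{m<m'}\sgn\big(\hat\Delta_s^{mm'}+\hat\Delta_R^{mm'}\big)\,\sgn\big(\hat\Delta_j^{mm'}\big)$\;
pay worker $s$ the amount $b_s(1+K_s)/2$\;
}
\caption{Ariadne Payment Mechanism}
\end{algorithm}

The payment lies in $[0,b_s]$. The results of this section hold for all positive bonuses.

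\subsection{Analysis}

For $z>0$, define
\[
\gamma_u(z)=\erf\big(|u|\sqrt z/2\big),\qquad\text{so that}\qquad\gamma_u'(z)=\frac{|u|}{2\sqrt{\pi z}}\,e^{-u^2z/4}.
\]
For $u\ne0$, the function $\gamma_u$ is positive, increasing and concave.

We state the next lemma in the generality needed for Section~\ref{sec:param}. Worker $s$ may use precision $\tau_{s,m}$ on task $m$, where the vector $(\tau_{s,m})_m$ is exchangeable and is drawn before any reading is taken. Her message may depend equivariantly on this vector and on her readings.

\begin{lemma}\label{lem:swap}
Fix $\theta$, tasks $m\ne m'$ and a nonempty set $A$ of workers. Put $z_A=\frac12\sum_{s\in A}(\tau_{s,m}+\tau_{s,m'})$. Every strategy profile satisfies
\[
\big|\E_\theta\sgn\hat\Delta_A\big|\le\E\,\gamma_u(z_A).
\]
Suppose that the precisions are fixed and equal across tasks, so that $z_A=\tau_A$. Then $\E_\theta\sgn\Delta_A=\sgn(u)\gamma_u(\tau_A)$. If $u\ne0$, equality holds in the bound only if $\sgn\hat\Delta_A=\varepsilon\sgn\Delta_A$ almost surely for a constant $\varepsilon\in\{-1,1\}$.
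\end{lemma}

\begin{proof}
Let $\theta'$ be $\theta$ with entries $m$ and $m'$ exchanged. By equivariance, $\E_{\theta'}\sgn\hat\Delta_A=-\E_\theta\sgn\hat\Delta_A$. The precisions have the same law under $\theta$ and $\theta'$. Condition on them, and let $P$ and $P'$ be the two densities of the readings of $A$. Let $g\in[-1,1]$ be the conditional mean of $\sgn\hat\Delta_A$ given the precisions and readings. It does not depend on the truth. Then
\[
\E_\theta\sgn\hat\Delta_A=\tfrac12\big(\E_\theta-\E_{\theta'}\big)\sgn\hat\Delta_A=\E\Big[\tfrac12\int g\,(P-P')\Big].
\]
The bracket is at most the total variation distance between $P$ and $P'$ in absolute value. These are Gaussians with a common covariance, and their means are at Mahalanobis distance $|u|\sqrt{2z_A}$. The total variation distance is therefore $\gamma_u(z_A)$.

With fixed equal precisions, $\Delta_A\sim N(\tau_Au,2\tau_A)$, which gives the formula for $\E_\theta\sgn\Delta_A$. Moreover $\log(P/P')=u\Delta_A$, which is almost surely nonzero if $u\ne0$. Equality then forces $g=\varepsilon\sgn\Delta_A$ almost everywhere. A variable in $[-1,1]$ whose conditional mean is $\pm1$ equals that mean.
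\end{proof}

\begin{theorem}\label{thm:max}
Let $S\ge3$ and $M\ge2$. For every $\theta$, every strategy profile and every worker $s$,
\[
\E_\theta K_s\le V_s(\theta):=\avg_{(R,j)\in\mathcal T_s}\ \avg_{m<m'}\ \gamma_u(\tau_s+\tau_R)\,\gamma_u(\tau_j).
\]
Every faithful profile attains this bound. In particular, the honest profile does.
\end{theorem}

\begin{proof}
Given $\theta$, the team's messages are independent of the judge's. Each term of $\E_\theta K_s$ is therefore the product
\begin{equation}\label{eq:product}
\E_\theta\sgn(\hat\Delta_s+\hat\Delta_R)\cdot\E_\theta\sgn\hat\Delta_j,
\end{equation}
and Lemma~\ref{lem:swap} bounds both factors. In a faithful profile the factors are $\sgn(\lambda u)\gamma_u(\tau_s+\tau_R)$ and $\sgn(\lambda u)\gamma_u(\tau_j)$.
\end{proof}

Theorem~\ref{thm:max} gives condition (i). For condition (ii) we must recover magnitudes from signs. The next lemma is the first step.

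\begin{lemma}\label{lem:threshold}
Let $(X,Y)$ and $(U,W)$ be independent pairs of real random variables, where $X$ and $U$ have positive densities on $\R$. If $\sgn(Y-W)=\sgn(X-U)$ almost surely, then there is a nondecreasing $\varphi:\R\to\R$ with $Y=\varphi(X)$ and $W=\varphi(U)$ almost surely.
\end{lemma}

\begin{proof}
Let $\varphi(v)$ be the essential supremum of $Y$ on the event $\{X<v\}$. Then $\varphi$ is nondecreasing and exceeds $-\infty$. By independence and positivity of the densities, the following hold almost surely for all rationals $v<w$.
\begin{itemize}
\item If $X<v$, then $Y\le\varphi(v)$, by definition.
\item If $U>v$, then $W\ge\varphi(v)$, because $Y<W$ on $\{X<v<U\}$. In particular, $\varphi$ is finite.
\item If $U<v$, then $W\le\varphi(w)$, because $W<Y\le\varphi(w)$ on $\{U<v<X<w\}$.
\item If $X>w$, then $Y\ge\varphi(v)$, because $Y>W\ge\varphi(v)$ on $\{v<U<w<X\}$.
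\end{itemize}
Hence $\varphi(X-)\le Y\le\varphi(X+)$ and $\varphi(U-)\le W\le\varphi(U+)$. The function $\varphi$ has countably many jumps, which $X$ and $U$ almost surely avoid.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $S\ge3$, $M\ge2$ and $S+M\ge6$, and let $\theta$ be nonconstant. If a profile satisfies $\E_\theta K_s=V_s(\theta)$ for some worker $s$, then it is faithful.
\end{theorem}

\begin{proof}
Choose a pair of tasks with $u\ne0$. Every product~\eqref{eq:product} must attain its bound, and for this pair both factors of the bound are positive. By Lemma~\ref{lem:swap}, for each set $R$ that occurs in $\mathcal T_s$ there is a sign $\varepsilon_R$ such that
\begin{equation}\label{eq:signs}
\sgn(\hat\Delta_s+\hat\Delta_R)=\varepsilon_R\sgn(\Delta_s+\Delta_R)\quad\text{almost surely.}
\end{equation}
The joint laws of readings and messages under different truths have the same null sets. We may therefore work under the truth $0$, where the tasks are exchangeable. Any almost sure identity for one ordered pair of tasks then holds for all ordered pairs.

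Apply Lemma~\ref{lem:threshold} to $(\Delta_s,\varepsilon_R\hat\Delta_s)$ and $(-\Delta_R,-\varepsilon_R\hat\Delta_R)$. We obtain a monotone function $f_R$ with
\[
\hat\Delta_s=f_R(\Delta_s),\qquad\hat\Delta_R=-f_R(-\Delta_R).
\]
The first identity shows that all the $f_R$ agree almost everywhere with a single monotone function $f$. Reversing the pair of tasks shows that $f$ is odd almost everywhere. Every worker other than $s$ occurs as a single teammate. Hence, almost surely and for every pair of tasks,
\begin{equation}\label{eq:f}
\hat\Delta_A=f(\Delta_A)
\end{equation}
whenever $A$ is a single worker, and also whenever $S\ge4$ and $A$ is a pair of workers other than $s$.

We claim that $f(a+b)=f(a)+f(b)$ for almost every $(a,b)$. If $M\ge3$, apply~\eqref{eq:f} to the identity $\hat\Delta_s^{13}=\hat\Delta_s^{12}+\hat\Delta_s^{23}$, and note that $(\Delta_s^{12},\Delta_s^{23})$ has a positive density on $\R^2$. Otherwise $S\ge4$. Then apply~\eqref{eq:f} to $\hat\Delta_{\{r,r'\}}=\hat\Delta_r+\hat\Delta_{r'}$ for two workers $r,r'$ other than $s$, and note that $(\Delta_r,\Delta_{r'})$ has a positive density.

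Integrating the claim in $b$ against a smooth bump function shows that $f$ agrees almost everywhere with a smooth function. That function is additive, so $f(a)=\lambda a$ almost everywhere. By~\eqref{eq:signs}, $\lambda\ne0$. Now~\eqref{eq:f} says that $\hat t^r-\lambda t^r\in\R\one$ for every worker $r$.
\end{proof}

If all other workers are honest, then $\lambda=1$. A worker's best responses are thus exactly the strategies with $\hat t^s\in t^s+\R\one$. She strictly loses by shrinking her weighted readings, by adding noise to their differences, or by misstating her precision while reporting her true readings.

The proofs of Theorems~\ref{thm:max} and~\ref{thm:rigid} use little that is special to Gaussians. Suppose that each reading of worker $s$ has a density of the form $h_s(x)\exp(\theta_mT_s(x)-\Lambda_s(\theta_m))$, and that she is asked for $t^s_m=T_s(x^s_m)$. Then $\log(P/P')=u\Delta_A$ still holds, and Theorem~\ref{thm:max} follows with $\gamma$ replaced by the corresponding total variation distances. Theorem~\ref{thm:rigid} follows too if each $T_s$ has a law equivalent to Lebesgue measure on a line or a half-line. In its proof, any constant truth can take the place of $0$.

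\subsection{Number of Workers and Tasks}

We next show that the condition in Theorem~\ref{thm:rigid} is needed by every mechanism.

\begin{theorem}\label{thm:iff}
Let $S,M\ge2$. A strongly truthful mechanism exists if and only if $S\ge3$ and $S+M\ge6$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:max} and~\ref{thm:rigid}. For necessity, we take a mechanism that satisfies (i) and find a maximizing profile that is not faithful.

\emph{Two workers.} Let the truths be i.i.d.\ $N(0,1)$. The pairs $(x^1_m,x^2_m)$ are then i.i.d.\ centered Gaussians with variances $1+1/\tau_s$ and squared correlation $\tau_1\tau_2/((1+\tau_1)(1+\tau_2))$. Choose $\tau,\tau'\in I_1\times I_2$ with the same correlation and with $\tau_1'>\tau_1$, so that $\tau_2'<\tau_2$.

Suppose that the precisions are $\tau$. Let worker $s$ declare $\tau'_s$ and multiply her readings by $\sqrt{(1+1/\tau_s')/(1+1/\tau_s)}$. The resulting messages have the law of honest messages under $\tau'$. Workers with precisions $\tau'$ can imitate $\tau$ in the same way. By (i), each worker's honest expected payment is the same under $\tau$ and $\tau'$.

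The imitating profile therefore attains both maxima on average over $\theta$. By (i) again, it attains them for almost every $\theta$. But it has $\hat t^s=\lambda_st^s$ with
\[
\lambda_s^2=\frac{\tau_s'(1+\tau_s')}{\tau_s(1+\tau_s)},\qquad\lambda_1>1>\lambda_2,
\]
so it is not faithful.

\emph{Three workers and two tasks.} Fix $\tau_s^\circ\in I_s$ for each $s$. For $d\in\R$, let $\mathsf m_s(d)$ be the random message that declares $\tau_s^\circ$ and has $\hat t^s=(\xi_s+d/2,\ \xi_s-d/2)$. The standard strategy sends $\mathsf m_s(\Delta_s)$.

Let $p$ be the payment function of any one worker. Replace the honest strategies by the standard ones, one worker at a time. By Lemma~\ref{lem:gauge}, after each replacement the profile still maximizes $\E_\theta p$ over all profiles, for all truths and all precisions. Put
\[
H(d_1,d_2,d_3)=\E\,p\big(\mathsf m_1(d_1),\mathsf m_2(d_2),\mathsf m_3(d_3)\big),
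\]
which is bounded. When the truth is a random permutation of $\theta$, the vector $d=(\Delta_1,\Delta_2,\Delta_3)$ has density proportional to
\[
\cosh(uz/2)\prod_se^{-d_s^2/(4\tau_s)},\qquad z=d_1+d_2+d_3.
\]
For almost every $d_1$, worker 1 cannot increase the conditional expectation of $p$ by sending $\mathsf m_1(d_1+h)$. Letting $h\to0$ from both sides, as in the proof of Theorem~\ref{thm:ordinal}, we get
\[
\int H(d)\,\partial_1\big[\psi(d_1)\cosh(uz/2)\big]\,e^{-d_2^2/(4\tau_2)-d_3^2/(4\tau_3)}\,\mathrm dd=0
\]
for all test functions $\psi$, all $u\in\R$ and all $(\tau_2,\tau_3)\in I_2\times I_3$. Differentiating in $u$ at $0$ shows that the same identity holds with $z^{2k}$ in place of $\cosh(uz/2)$, for $k=0,1,2,3$.

As a function of $(1/\tau_2,1/\tau_3)$, the integral is a Laplace transform in $(d_2^2,d_3^2)$ that vanishes on an open set. Apply uniqueness of Laplace transforms for $\psi$ in a countable dense family. For almost every $a,b>0$, we obtain
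\[
\sum_{\varepsilon,\varepsilon'\in\{-1,1\}}(d_1+\varepsilon a+\varepsilon'b)^{2k}\,\partial_1H(d_1,\varepsilon a,\varepsilon'b)=0\qquad(k=0,1,2,3)
\]
as distributions in $d_1$. For $a\ne b$, the four numbers $(d_1\pm a\pm b)^2$ are distinct unless $d_1\in\{0,\pm a,\pm b\}$. Inverting the Vandermonde matrix shows that $\partial_1H=0$ away from the planes $d_1=0$, $d_1=\pm d_2$ and $d_1=\pm d_3$.

The profile maximizes the same $p$ over the strategies of workers 2 and 3, so the argument also applies to $\partial_2H$ and $\partial_3H$. Thus $H$ is almost everywhere constant on each cell cut out by the planes $d_s=0$ and $d_s=\pm d_r$. Cubing all three coordinates preserves these cells and preserves null sets. The profile in which each worker sends $\mathsf m_s(\Delta_s^3)$ therefore attains the maximum of $\E_\theta p$. This profile does not depend on the choice of $p$, and it is not faithful.
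\end{proof}

\section{Parameterization}\label{sec:param}

We now choose the bonuses so that workers also exert maximum effort. Before taking any reading, worker $s$ either drops out or chooses a precision $\tau_{s,m}\in[\underline\tau_s,\overline\tau_s]$ for each task, where $\underline\tau_s>0$. Because the tasks come in random order, this vector is exchangeable. Her utility is her payment minus the cost $M^{-1}\sum_mC_s(\tau_{s,m})$. A worker who drops out has utility $0$, and Ariadne uses $\hat t^s=0$ for her when it scores the others.

We assume only that there are constants $\ell_s\ge0$ with
\begin{equation}\label{eq:cost}
C_s(\overline\tau_s)-C_s(\tau)\le\ell_s(\overline\tau_s-\tau)\qquad(\underline\tau_s\le\tau\le\overline\tau_s).
\end{equation}
Every Lipschitz cost qualifies, including the costs of~\cite{Theseus}, which are linear in the standard deviation. Let $\mu$ be any prior on $\R^M$ under which $\theta$ is nonconstant with positive probability.

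\subsection{Complete Information Scenario}

\subsubsection{Parameter Selection}

The marginal value of precision to worker $s$ at maximum effort is
\[
\kappa_s=\E_\mu\avg_{(R,j)\in\mathcal T_s}\ \avg_{m<m'}\ \gamma_u'(\overline\tau_s+\overline\tau_R)\,\gamma_u(\overline\tau_j)>0.
\]
We choose bonuses with
\begin{equation}\label{eq:bonus}
b_s>2\ell_s/\kappa_s\qquad\text{and}\qquad b_s\ge2C_s(\overline\tau_s).
\end{equation}

\subsubsection{Analysis}

\begin{theorem}\label{thm:effort}
Let $S\ge3$ and $M\ge2$, and assume~\eqref{eq:cost} and~\eqref{eq:bonus}. Consider the profile in which all workers participate, use maximum effort on every task and report honestly. It maximizes every worker's expected utility over all profiles of participation, effort and reporting, and so it is a BNE. Any profile that gives all workers the same utilities has full participation and maximum effort. If $S+M\ge6$, any such profile is also faithful.
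\end{theorem}

\begin{proof}
Let $\overline V_s=\E_\mu V_s(\theta)>0$, evaluated at the maximum precisions. The stated profile gives worker $s$ the utility
\[
U_s=b_s(1+\overline V_s)/2-C_s(\overline\tau_s)>0.
\]
Take any profile, and condition on the participation of $s$. Let $\tilde\tau_s$ be her expected precision on a task, which is the same for all tasks. A peer who drops out can be treated as one who senses and then reports zero.

By~\eqref{eq:product} and Lemma~\ref{lem:swap}, each term of $\E_\theta K_s$ is at most $\E\gamma_u(z_s+\overline\tau_R)\cdot\gamma_u(\overline\tau_j)$, where $z_s=(\tau_{s,m}+\tau_{s,m'})/2$. Since $\gamma_u$ is concave and $\E z_s=\tilde\tau_s$,
\[
\E\gamma_u(z_s+\overline\tau_R)\le\gamma_u(\overline\tau_s+\overline\tau_R)-\gamma_u'(\overline\tau_s+\overline\tau_R)(\overline\tau_s-\tilde\tau_s).
\]
Averaging gives $\E K_s\le\overline V_s-\kappa_s(\overline\tau_s-\tilde\tau_s)$. By~\eqref{eq:cost}, her expected utility is at most
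\[
U_s-(b_s\kappa_s/2-\ell_s)(\overline\tau_s-\tilde\tau_s)\le U_s.
\]
Equality requires $\tilde\tau_s=\overline\tau_s$, that is, maximum effort almost surely. Dropping out gives $0<U_s$.

If all workers attain $U_s$, they therefore all participate with maximum effort. By Theorem~\ref{thm:max}, $\E_\theta K_s=V_s(\theta)$ for $\mu$-almost every $\theta$. Some such $\theta$ is nonconstant, and Theorem~\ref{thm:rigid} applies when $S+M\ge6$.
\end{proof}

At this equilibrium Ariadne is individually rational, because $U_s>0$. Payments are nonnegative, and the mechanism is budget feasible for every realization when $\sum_sb_s\le B$. The output is $x^*=x^{\mathrm{or}}$, whose mean squared error on each task is $1/\sum_s\overline\tau_s$. This last equality uses the honest choice of level and declared precision. Workers lose nothing by that choice, but by Lemma~\ref{lem:gauge} they cannot be made to prefer it strictly.

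\subsection{Incomplete Information Scenario}

Suppose that the platform knows only that $\overline\tau_s\in[\tau_-,\tau_+]$, $\ell_s\le\ell$ and $C_s(\overline\tau_s)\le c$ for all $s$. Suppose that it also knows a number $\kappa$ with
\[
0<\kappa\le\E_\mu\avg_{m<m'}\gamma_u'(3\tau_+)\,\gamma_u(\tau_-).
\]

\begin{corollary}
Let $S\ge3$ and $M\ge2$. With a common bonus $b>2\max\{\ell/\kappa,c\}$, participation with maximum effort and honest reports is a BNE for every distribution of costs and maximum precisions within these bounds that is independent of $\theta$.
\end{corollary}

\begin{proof}
Since $\gamma_u$ is increasing and $\gamma'_u$ is decreasing, $\kappa_s\ge\kappa$. Thus Theorem~\ref{thm:effort} applies to every realization of the workers' types.
\end{proof}

The prior enters only through $\kappa$, and only for effort. If the platform misjudges $\kappa$, Theorem~\ref{thm:max} still holds at whatever fixed precisions the workers use.

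\subsection{One Trusted Sensor}

Ariadne has other equilibria. For example, if all workers report constant vectors, no one can change her payment. One trusted sensor removes these equilibria, however noisy it is.

Suppose that the platform has its own readings $y\sim N(\theta,\tau_0^{-1}\mathrm{Id})$, with $\tau_0>0$ known. It draws $\zeta\sim N(0,\tau_0^{-1}\mathrm{Id})$ and forms $y+\zeta$ and $y-\zeta$. These are independent readings of precision $\tau_0/2$; the device is known as data fission~\cite{Fission}. The platform uses the first as every worker's teammate and the second as her judge.

\begin{corollary}\label{cor:trusted}
Let $M\ge2$ and assume~\eqref{eq:cost} and~\eqref{eq:bonus}, with $\kappa_s$ computed from $\overline\tau_R=\overline\tau_j=\tau_0/2$. In this variant, participation with maximum effort and honest reports is a dominant strategy. In every equilibrium, all workers participate with maximum effort and $\hat t^s\in t^s+\R\one$ almost surely.
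\end{corollary}

\begin{proof}
A worker's payment no longer depends on the other workers. The proof of Theorem~\ref{thm:effort} shows that the stated strategy is optimal, and that every optimal strategy participates with maximum effort. Since the judge is honest, optimality also gives~\eqref{eq:signs} with $\varepsilon_R=1$ and $\hat\Delta_R=\Delta_R$, for one pair of tasks and hence for all. The variable $\Delta_R$ is independent of $(\Delta_s,\hat\Delta_s)$ and has a positive density. Therefore $\hat\Delta_s=\Delta_s$ almost surely.
\end{proof}

\section{Performance Evaluation}

We evaluate one setting in closed form. Let there be three workers with maximum precision $\tau$ and $M\ge3$ tasks, and let the truths be i.i.d.\ $N(0,v)$. Put $\eta=v\tau$.

Under Theseus with misreporting, Lemma~\ref{lem:collapse} gives constant reports, so the mean squared error is at least $v$. Under the Kendall score alone, a worker may apply any increasing map to her readings at no loss. Under Ariadne, the honest equilibrium has mean squared error $1/(3\tau)$.

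To compute the bonus, let $\rho$ be the correlation between $\Delta_s+\Delta_R$ and $\Delta_j$. These variables are centered and jointly Gaussian, so
\[
\overline V_s=\frac2\pi\arcsin\rho,\qquad\rho^2=\frac{v(\overline\tau_s+\tau)}{1+v(\overline\tau_s+\tau)}\cdot\frac{\eta}{1+\eta}.
\]
Differentiating in $\overline\tau_s$ at $\tau$ gives
\[
\kappa_s=\frac{v}{\pi\sqrt2\,(1+2\eta)\sqrt{1+3\eta}}.
\]
For $v=\tau=1$, an honest worker earns about $0.70\,b_s$, compared with $0.5\,b_s$ when all reports are uninformative. Condition~\eqref{eq:bonus} then asks for $b_s>12\sqrt2\,\pi\ell_s\approx53\,\ell_s$. For large $\eta$, the threshold grows like $\ell_s\tau\sqrt\eta$, because truths that are far apart can be ordered with little effort. The bonus can thus be much larger than the sensing cost.

\section{Conclusion}

We studied Gaussian crowd sensing with unlabeled tasks, no ground truth, no prior, and workers who may misreport. Payments based on readings alone can elicit only rankings. Ariadne elicits precision-weighted readings up to unavoidable shifts and a common factor, and it does so for exactly those numbers of workers and tasks at which any strongly truthful mechanism exists. With sufficiently large bonuses it also makes maximum effort the workers' best outcome.

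Two questions remain. One is the least budget with which a strongly truthful mechanism can sustain a given effort. The other is whether effort can be sustained when a worker decides how carefully to sense after seeing her earlier readings.

\end{document}
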